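\documentclass[10pt]{amsart}
\usepackage{enumerate,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf 1}
\def\E{{\textnormal E}}
\def\P{{\textnormal P}}
\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Weighted time-dependent quantile and empirical processes]{The optimal exponent in the Gaussian approximation of weighted time-dependent quantile and empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ independent copies of a Gaussian process on a $d$-dimensional cube which has a finite range multiscale decomposition of smoothness order $H>0$. Fractional Brownian fields away from the origin and all Mat\'ern fields are of this kind. We couple the time-dependent uniform quantile process, and also the uniform empirical process, with the Gaussian limit. Up to logarithms the error is $n^{-1/2}$ if $H\le1$ and $n^{-H/(2H+2d(H-1))}$ if $H>1$, and it is smaller in the tails. We prove that no coupling has a better exponent. For quantiles this goes below the Bahadur--Kiefer order $n^{-1/4}$ whenever $d=1$ or $H\le 1$. For the same processes we deduce the optimal exponent in the weighted CLT with power weights, and we characterize the continuous symmetric weights for which the trimmed quantile process satisfies the CLT.
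\end{abstract}
\maketitle

\section{Introduction}

The empirical process of $n$ independent uniform variables can be coupled with a Brownian bridge so that their distance is of order $n^{-1/2}\log n$. This is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. The same holds for the uniform quantile process, with a different bridge \cite{CR}. The weighted approximations of \cite{CCHM} and \cite{MvZ} show that the error can be made smaller near $0$ and $1$. They imply the Chibisov--O'Reilly theorem and much of the limit theory of weighted statistics.

Now let $X_1,X_2,\dots$ be independent copies of a process $\{X_t:t\in E\}$ whose marginals are uniform on $(0,1)$. Let $X_{1:n}(t)\le\dots\le X_{n:n}(t)$ be the order statistics at time $t$. The time-dependent uniform empirical and quantile processes are
\[
\nu_n(t,x):=n^{-1/2}\sum_{i\le n}(\1_{X_i(t)\le x}-x),\qquad
u_n(t,x):=n^{1/2}\big(x-X_{\lceil nx\rceil:n}(t)\big).
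\]
Their study began with Swanson's CLT for the median of independent Brownian motions \cite{Sw}. Kuelbs, Kurtz and Zinn \cite{KKZ} proved a CLT for $\nu_n$, and Kuelbs and Zinn \cite{KZ} treated quantiles at levels bounded away from $0$ and $1$. Yang \cite{Yang} gave sufficient conditions for a weighted CLT for $\nu_n$, and verified them for Brownian motion on $[1,2]$ with weights $x^{-\gamma}$, $\gamma<1/2$.

Much less is known about rates. For fractional Brownian motion of index $H$, Kevei and Mason \cite{KM1} coupled the empirical process with its limit at the rate $n^{-H/(12H+10)}$, up to a logarithm. For Brownian motion this is $n^{-1/32}$. They follow the general method of \cite{BM}, which loses a power of $n$ according to the entropy of the index class. In \cite{KM2} they pass to quantiles by a Bahadur--Kiefer representation. That step has a limit of its own: at a single time, $\sup_x|\nu_n-u_n|$ is already of order $n^{-1/4}(\log n)^{1/2}$ in probability \cite{Ki}.

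We find the best power of $n$ for both processes when $X_t=\Phi(Y_t)$ and $Y$ is a Gaussian process of order $H$ on a cube in $\R^d$ (Definition~\ref{def:order}). It is $n^{\kappa-1/2}$, where
\begin{equation}\label{eq:kappa}
\kappa:=\frac12\cdot\frac{d(H-1)_+}{H+d(H-1)_+}.
\end{equation}
So for rough paths the time parameter costs no power of $n$, whatever its dimension, while for smooth paths it does. For example, the rate is $n^{-1/2}$ for Brownian motion and $n^{-3/8}$ for integrated Brownian motion. The approximations are local in the sense of \cite{MvZ}, and they cover every order statistic, including the extreme ones. We do not determine the best power of the logarithm.

The proof reveals the paths one scale at a time. This turns $\nu_n$ into a martingale whose noise at each scale is localized in $t$. We couple each local piece with a Gaussian martingale by matching square roots of covariances, as Eldan, Mikulincer and Zhai \cite{EMZ} did for sums in finite dimensions. For quantiles, we first move each path, separately at each scale and location, to the position prescribed by its rank. This avoids the Bahadur--Kiefer remainder. The lower bound compares an entropy with a small ball probability, as in the quantization of Gaussian measures \cite{DFMS}. Lower bounds for couplings of multivariate empirical processes go back to Beck \cite{Beck}.

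Section~\ref{s:pre} collects definitions and tools. The main results are stated and proved in Section~\ref{s:main}, and examples are given in Section~\ref{s:ex}.

\section{Preliminaries}\label{s:pre}

The parameter set $E$ is a closed cube in $\R^d$, which we identify with $[0,1]^d$. Let $\D_j$ be the set of its dyadic subcubes of side $2^{-j}$, and let $t_Q$ be the center of $Q$. Given $H>0$, put $\ell_j:=2^{-jH}$.

\begin{definition}\label{def:order}
A centered Gaussian process $\{Y_t:t\in E\}$ with $\E Y_t^2=1$ \emph{has order} $H$ if
$Y=\sum_{j\ge0}\sum_{Q\in\D_j}Y^Q$,
where the $Y^Q$ are independent centered Gaussian processes with $C^\infty$ paths, and there are constants $K\ge1$ and $K_\beta$ such that for all $j$, $Q\in\D_j$ and $t\in E$:
\begin{enumerate}[(O1)]
\item $Y^Q$ vanishes outside $Q^*:=\{s\in E:|s-t_Q|_\infty\le K2^{-j}\}$;
\item $\|\partial^\beta Y^Q_t\|_2\le K_\beta2^{j|\beta|}\ell_j$ for every multi-index $\beta$;
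\item $\sum_{i\ge j}\sum_{Q'\in\D_i}\E(Y^{Q'}_t)^2\ge \ell_j^2/K$.
\end{enumerate}
\end{definition}

From now on $Y$ has order $H$, the $Y_i$ are independent copies of $Y$, and $X_i=\Phi(Y_i)$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. The letters $c,C$ denote positive constants that depend only on the law of $Y$ and its decomposition, and so do the constants implied by $\asymp$ and $O(\cdot)$. Put
\[
h_j^2:=\sum_{i\le j}4^{i-j}\ell_i^2,\qquad \rho_j:=h_j/\ell_j,\qquad \tau_j:=2^{-j}/\rho_j .
\]
Then
\begin{equation}\label{eq:rho}
1\le\rho_j\le (j+1)^{1/2}\,2^{j(H-1)_+}.
\end{equation}
A point of $E$ lies in at most $C$ of the sets $Q^*$ of each generation. Hence (O2) gives
\begin{equation}\label{eq:hj}
\|Y_s-Y_t\|_2\le Ch_j\qquad\text{if }|s-t|_\infty\le K2^{-j}.
\end{equation}
If $2K2^{-j}<|s-t|_\infty$, no $Q^*$ of generation $j$ or later contains both $s$ and $t$. With (O3) and \eqref{eq:hj} this yields
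\begin{equation}\label{eq:holder}
c|s-t|^H\le\|Y_s-Y_t\|_2\le C|s-t|^\theta,\qquad \theta:=\tfrac12\min(H,1).
\end{equation}
In particular we may take $Y$ to have continuous paths.

For $x\in(0,1)$ and $a\in\R$ we write
\[
\bar x:=\min(x,1-x),\qquad \br a:=1+|a|,\qquad n_a:=n\Phi(-|a|),\qquad \mu_a:=n\varphi(a).
\]
By Mills' ratio, $\mu_a\asymp\br a n_a$. If $|a'-a|\le C/\br a$, then $\br{a'}\asymp\br a$, $\mu_{a'}\asymp\mu_a$ and $n_{a'}\asymp n_a$. Since $\mu_a\le1$ for $|a|\ge2\sqrt{\log n}$, we also have
\begin{equation}\label{eq:mills}
\mu_a\le C(1+n_a)\sqrt{\log n}\qquad(n\ge3).
\end{equation}
If $\xi,\xi'$ are standard and jointly normal with correlation $\varrho$, differentiation in $\varrho$ gives
\begin{equation}\label{eq:cross}
\P(\xi\le a<\xi')=\int_\varrho^1\frac{e^{-a^2/(1+v)}}{2\pi\sqrt{1-v^2}}\,dv\le C\varphi(a)\|\xi-\xi'\|_2 .
\end{equation}
Let $G$ be the centered Gaussian process with covariance $\P(X_s\le x,X_t\le x')-xx'$. By \eqref{eq:holder} and \eqref{eq:cross},
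\begin{equation}\label{eq:Gmetric}
\E(G(s,x)-G(t,x'))^2\le|x-x'|+C\varphi(\Phi^{-1}(x))|s-t|^\theta .
\end{equation}
So $G$ has a version that is continuous on $E\times[0,1]$. A \emph{copy} of $G$ means a continuous process with this law.

We use Dudley's entropy bound, Borell's inequality and the Khintchine--Kahane inequality as in \cite{LT}. We use Bernstein's inequality in the following form: a sum of independent centered variables bounded by $2$, with total variance at most $v$, has absolute value at most $C(\sqrt{vz}+z)$ outside an event of probability $2e^{-z}$. For a uniform sample $U_1,\dots,U_n$, the same bound holds for $\sup_{x\le x_0}|\sum_i(\1_{U_i\le x}-x)|$ with $v=nx_0$, and hence for $nU_{l:n}-l$ with $v=\min(l,n+1-l)$; see \cite[Chapter 11]{SW}. Finally, a continuous martingale $M$ starting at $0$, with bracket $[M]$, satisfies
\begin{equation}\label{eq:mart}
\|M\|_p\le2\sqrt p\,\|[M]^{1/2}\|_p\quad(p\ge2),\qquad
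\P(|M|>\lambda,\ [M]\le v)\le2e^{-\lambda^2/2v};
\end{equation}
see \cite{CK} and \cite[Chapter IV]{RY}.

The next lemma reduces suprema to finite sets. Put $x^\circ:=(\lceil nx\rceil-\frac12)/n$.

\begin{lemma}\label{lem:osc}
Let $n\ge3$, $1\le k\le n$ and $z\ge\log(3k\log n)$. There is a map $t\mapsto t^\circ$ from $E$ onto a subset with at most $e^{Cz}$ points, with the following property. Let $Z$ be $\nu_n$, $u_n$ or a copy of $G$. Outside an event of probability $Ce^{-z}$, for all $t\in E$, $i\le n$ and $\bar x\le k/n$,
\begin{enumerate}[\upshape(i)]
\item $|Y_i(t)-Y_i(t^\circ)|\le e^{-2z}$,
\item $\sqrt n\,|Z(t,x)-Z(t^\circ,x^\circ)|\le Cz$,
\item $\sqrt n\,|Z(t,x)|\le C(\sqrt{kz}+z)$.
\end{enumerate}
\end{lemma}

We prove it in the appendix. Part (iii) with $k=1$, $n=2^m$, $z=2\log(3\log n)$ and the Borel--Cantelli lemma give
\begin{equation}\label{eq:Gtail}
\sup_t|G(t,x)|=O\big(\bar x^{1/2}\log\log(1/\bar x)\big)\quad\text{a.s. as }\bar x\to0.
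\end{equation}

The last tool compares the square root of a sample covariance with that of its mean. It needs no lower bound on the spectrum.

\begin{lemma}\label{lem:sqrt}
Let $\phi_1,\dots,\phi_n$ be independent random vectors in a separable Hilbert space with norm $|\cdot|$. Let $p\ge2$ and $\|\max_i|\phi_i|\|_{2p}\le R$. Put $A=\sum_i\phi_i\otimes\phi_i$ and $\Sigma=\E A$. Then for $|e|\le1$,
\[
\|(A^{1/2}-\Sigma^{1/2})e\|_p\le C\sqrt p\,R\,\log\big(2+|\Sigma^{1/2}e|^2/R^2\big).
\]
\end{lemma}

\begin{proof}
Fix a vector $v$ and let $a=\|A^{1/2}v\|_{2p}$. By symmetrization and the inequalities of Khintchine--Kahane and H\"older,
\[
\|(A-\Sigma)v\|_p\le C\sqrt p\,\Big\|\Big(\sum_i|\phi_i|^2\br{\phi_i,v}^2\Big)^{1/2}\Big\|_p\le C\sqrt p\,Ra .
\]
Hence $a^2\le|\Sigma^{1/2}v|^2+C\sqrt p\,Ra|v|$. Solving for $a$ and substituting, we get
\begin{equation}\label{eq:Av}
\|(A-\Sigma)v\|_p\le C\sqrt p\,R\big(|\Sigma^{1/2}v|+\sqrt p\,R|v|\big).
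\end{equation}
Now use the identity
\[
(A^{1/2}-\Sigma^{1/2})e=\frac1\pi\int_0^\infty\lambda^{1/2}\big[(\Sigma+\lambda)^{-1}-(A+\lambda)^{-1}\big]e\,d\lambda .
\]
The integrand has norm at most $\lambda^{-1/2}$, so the range $\lambda\le pR^2$ contributes at most $\sqrt p\,R$. The integrand also equals $\lambda^{1/2}(A+\lambda)^{-1}(A-\Sigma)v$ with $v=(\Sigma+\lambda)^{-1}e$, so its norm is at most $\lambda^{-1/2}|(A-\Sigma)v|$. Moreover
\[
|v|\le1/\lambda,\qquad |\Sigma^{1/2}v|\le\min\big(\lambda^{-1/2},|\Sigma^{1/2}e|/\lambda\big).
\]
Insert these bounds in \eqref{eq:Av} and integrate over $\lambda>pR^2$.
\end{proof}

\section{Gaussian approximation of the time-dependent weighted processes}\label{s:main}

Our main results are the next two theorems. The exponent $\kappa\in[0,1/2)$ is given by \eqref{eq:kappa}.

\begin{theorem}\label{thm:upper}
Let $Y$ have order $H>0$ on a cube in $\R^d$, and put $b=2d+3$. For each $n\ge3$ one can construct $Y_1,\dots,Y_n$ and two copies $G_n,\tilde G_n$ of $G$ on one probability space so that the following holds. For every $1\le k\le n$, with $N:=3k\log n$, and every $z\ge\log N$,
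\begin{align}
\P\Big(\sup_{t\in E,\ \bar x\le k/n}\sqrt n\,|u_n(t,x)-\tilde G_n(t,x)|>CN^\kappa z^b\Big)&\le e^{-z},\label{eq:mainq}\\
\P\Big(\sup_{t\in E,\ \bar x\le k/n}\sqrt n\,|\nu_n(t,x)-G_n(t,x)|>CN^\kappa z^b\Big)&\le e^{-z}.\label{eq:maine}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $Y$ have order $H>1$, and let $Z_n$ be $u_n$ or $\nu_n$. There is a constant $C$ such that, for all couplings of $Z_n$ with copies $G_n$ of $G$,
\[
\P\Big(\sup_{t\in E,\ 1/4\le x\le3/4}\sqrt n\,|Z_n(t,x)-G_n(t,x)|\le n^\kappa(\log n)^{-C}\Big)\to0 .
\]
\end{theorem}

\begin{remark}
(1) If $H\le1$, then $\kappa=0$. With probability tending to one, the error in approximating $nX_{k:n}(t)$ is then at most $C(\log k+\log\log n)^b$, for all $k$ and $t$ at once.

(2) We have $\kappa<1/4$ when $d=1$ or $H\le1$. In these cases Kiefer's theorem \cite{Ki} shows that one Gaussian process cannot serve in both \eqref{eq:mainq} and \eqref{eq:maine}.
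\end{remark}

Before the proofs we give two consequences. As in \cite{CCHM}, we trim the quantile process and put $\hat u_n(t,x):=u_n(t,x)\1_{\bar x\ge1/(n+1)}$. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:osc}(iii) with $k=1,2,4,\dots$ and $z=\log N$. With probability $1-O(1/\log n)$, for all $t$ and all $\bar x\ge1/(n+1)$, we get
\begin{gather}
\sqrt n\,|u_n-\tilde G_n|(t,x)+\sqrt n\,|\nu_n-G_n|(t,x)\le CN_x^\kappa(\log N_x)^b,\label{eq:weighted}\\
|u_n(t,x)|\le C\bar x^{1/2}\log N_x,\qquad\text{where } N_x:=6n\bar x\log n.\label{eq:crude}
\end{gather}

The first corollary gives the rate in the weighted CLT for power weights, and in particular in the Brownian example of \cite{Yang}.

\begin{corollary}\label{cor:power}
Let $Y$ have order $H$ and let $0\le\gamma<1/2$. Then the suprema over $E\times(0,1)$ of $\bar x^{-\gamma}|\nu_n-G_n|$ and of $\bar x^{-\gamma}|\hat u_n-\tilde G_n|$ are
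\[
O_P\big(n^{\max(\gamma,\kappa)-1/2}(\log n)^C\big).
\]
In neither case does any coupling achieve a smaller power of $n$.
\end{corollary}

\begin{proof}
For $\bar x\ge1/(n+1)$ use \eqref{eq:weighted}. For smaller $\bar x$ the Gaussian terms are controlled by \eqref{eq:Gtail}, so only $\nu_n$ remains. Apply Lemma~\ref{lem:osc} with $k=1$ and $z=\log N$. Part (iii) handles $\bar x\ge x_n:=n^{-1}(\log n)^{-C'}$. If $C'$ is large, part (i) and a union bound over the points $t^\circ$ show that, with probability tending to one, no path $X_i$ enters $\{\bar x\le x_n\}$. There we then have $\bar x^{-\gamma}|\nu_n|=\sqrt n\,\bar x^{1-\gamma}\le n^{\gamma-1/2}$.

For optimality fix $t$. The process $\nu_n$ jumps by $n^{-1/2}$ at $X_{1:n}(t)=O_P(1/n)$, and $\hat u_n$ jumps by $\sqrt n(X_{2:n}(t)-X_{1:n}(t))$ at $1/n$. As $G$ is continuous, the power is at least $\gamma-1/2$. If $\kappa>\gamma$, use Theorem~\ref{thm:lower}.
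\end{proof}

The second corollary is a Chibisov--O'Reilly theorem for time-dependent quantiles. At a single time, it is enough that $xw(x)^2\log\log(1/x)\to0$ \cite{CCHM}. The time parameter costs exactly one more iterated logarithm.

\begin{corollary}\label{cor:CO}
Let $Y$ have order $H$. Let $w>0$ be continuous on $(0,1)$ and symmetric about $1/2$. Then $w(x)\hat u_n(t,x)$ converges weakly to a tight limit in $\ell^\infty(E\times(0,1))$ if and only if
\begin{equation}\label{eq:CO}
xw(x)^2\big(\log\log(1/x)\big)^2\to0\quad\text{as }x\to0.
\end{equation}
\end{corollary}

\begin{proof}
Assume \eqref{eq:CO}. By \eqref{eq:Gtail}, $wG$ extends continuously to $E\times[0,1]$ and vanishes at $x=0,1$. Since $\kappa<1/2$, \eqref{eq:weighted} shows that $w|u_n-\tilde G_n|\to0$ in probability, uniformly on $n\bar x\ge(\log n)^{C'}$, if $C'$ is large. On the remaining range $\log N_x=O(\log\log n)$, so $w\hat u_n\to0$ there by \eqref{eq:crude}. This proves sufficiency.

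Conversely, a tight limit must have the finite-dimensional laws of $wG$. So the index set is totally bounded for the $L_2$ distance of $wG$, and $w\hat u_n$ is asymptotically equicontinuous for that distance \cite[Example 1.5.10]{VW}. For fixed $t$, the variables $x^{-1/2}G(t,x)$ tend weakly to $0$ in $L_2$ as $x\to0$, while their norms tend to $1$. Total boundedness therefore forces $xw(x)^2\to0$. Hence the diameter of $E\times(0,1/n]$ tends to $0$. As $\hat u_n$ vanishes for small $x$, equicontinuity gives
\[
\sup_{t\in E}\ \sup_{1/(n+1)\le x\le1/n}n^{-1/2}w(x)\,|nx-nX_{1:n}(t)|\to0\quad\text{in probability}.
\]
It remains to show that $\sup_tX_{1:n}(t)>x_n:=(\log\log n)/(8Hn)$ with probability tending to one.

Choose $m=\lfloor(\log n)^{1/(4H)}\rfloor$ points of $E$ at mutual distances at least $1/m$. For two of them, \eqref{eq:holder} shows that $(Y_s+Y_t)/2$ has variance at most $1-c(\log n)^{-1/2}$. Thus $\P(X_s\le x_n,X_t\le x_n)=o(1/n)$, uniformly. The events $F_t=\{X_{1:n}(t)>x_n\}$ therefore satisfy $\P(F_t)\sim(\log n)^{-1/(8H)}$ and $\P(F_s\cap F_t)\sim\P(F_t)^2$. Since $m\P(F_t)\to\infty$, Chebyshev's inequality shows that one of them occurs with probability tending to one.
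\end{proof}

\subsection{A martingale coupling}

Expand $Y^Q=\sum_m\psi_{Q,m}g_{Q,m}$ in $C^{d+1}(E)$, with deterministic $\psi_{Q,m}$ and independent standard normal $g_{Q,m}$. For $Q\in\D_j$, realize $g_{Q,m}$ as the final value of a Brownian motion $B_{Q,m}$ that runs during $[j,j+1]$. It is zero before this interval and constant after it. Put
\[
Y^r:=\sum_{Q,m}\psi_{Q,m}B_{Q,m}(r),\qquad \sigma_r(t)^2:=\E(Y_t-Y^r_t)^2=1-\E(Y_t^r)^2\qquad(r\ge0).
\]
Below, $j$ always denotes the integer part of $r$. By (O2) and (O3), $\sigma_r(t)\asymp\ell_j$, and $\sum_m\psi_{Q,m}(t)^2\le C\ell_j^2\1_{t\in Q^*}$ for $Q\in\D_j$. For $V\in C^{d+1}(E)$ define
\[
f_r[V](t,y):=\frac{\ell_j}{\sigma_r(t)}\,\varphi\Big(\frac{y-V(t)}{\sigma_r(t)}\Big).
\]
Write $\alpha=\alpha_r(t,y):=(y-Y^r_t)/\sigma_r(t)$. Then $\Phi(\alpha)$ is the conditional probability of $\{Y_t\le y\}$ at stage $r$. It is a martingale that runs from $\Phi(y)$ to $\1_{Y_t\le y}$, and It\^o's formula gives
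\begin{equation}\label{eq:ito}
d\Phi(\alpha)=-\ell_j^{-1}f_r[Y^r](t,y)\,dY^r_t .
\end{equation}
The conditional density of $Y_t$ at $y$ is $\varphi(\alpha)/\sigma_r(t)$. So for any $F\ge0$ that is determined at stage $r$,
\begin{equation}\label{eq:bayes}
\E[F\varphi(\alpha)]=\sigma_r(t)\varphi(y)\,\E[F\mid Y_t=y].
\end{equation}
In particular,
\begin{equation}\label{eq:f2}
n\E f_r[Y^r](t,y)^2\le C\mu_y\ell_j .
\end{equation}

Let $D^\beta$ denote derivatives formed from the rescaled operators $\tau_j\nabla_t$ and $\ell_j\partial_y$. Put $b_0:=(d+1)/2$.

\begin{lemma}\label{lem:moment}
There are random variables $\Theta=\Theta_r(t,y)\ge0$ such that
\[
\max_{|\beta|\le d+1}|D^\beta f_r[Y^r](t,y)|\le e^{-\alpha^2/8}\,\Theta,\qquad
\E\Theta^q\le(Cq)^{b_0q}\ell_j\varphi(y)\quad(q\ge4).
\]
\end{lemma}

\begin{proof}
We have $\tau_j2^i\le1$ for $i\le j$, and $\sum_{i\le j}(\tau_j2^i)^2\ell_i^2=\ell_j^2$. So (O2) gives, for derivatives in $t$,
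\[
\E|D^\beta Y^r_t|^2\le C\ell_j^2\quad(|\beta|\ge1),\qquad
|D^\beta\sigma_r^2|+|\Cov(D^\beta Y^r_t,Y_t)|\le C\ell_j^2\quad(|\beta|\ge2).
\]
The second bound also holds for $|\beta|=1$. For $\sigma_r^2$ this follows by interpolating between the orders $0$ and $2$, and the covariance then equals $-\frac12D^\beta\sigma_r^2$.

Let $\zeta=\ell_j^{-1}\sum_{1\le|\beta|\le d+1}|D^\beta Y_t^r|$. The derivatives of $\ell_j/\sigma_r$ are bounded, and those of $\alpha$ are $O(1+|\alpha|+\zeta)$. By the chain rule, the first assertion holds with $\Theta=C(1+\zeta)^{d+1}e^{-\alpha^2/4}$. For $q\ge4$, \eqref{eq:bayes} gives
\[
\E\Theta^q\le C^q\ell_j\varphi(y)\,\E\big[(1+\zeta)^{(d+1)q}e^{-\alpha^2/2}\mid Y_t=y\big].
\]
Given $Y_t=y$, each $\ell_j^{-1}D^\beta Y^r_t$ is normal with mean $O(\ell_j|y|)$ and variance $O(1)$. Also $\alpha$ is normal with mean $\sigma_r(t)y$ and variance at most $1$. By the Cauchy--Schwarz inequality, the conditional expectation is at most
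\[
\big(C\sqrt q+C\ell_j|y|\big)^{(d+1)q}e^{-c\ell_j^2y^2}\le(C'q)^{b_0q}.\qedhere
\]
\end{proof}

Now take $n$ independent copies $B^i_{Q,m}$, $Y^r_i$ of this construction. We work in a filtration for which the $B^i_{Q,m}$ are Brownian motions, and we enlarge it by independent randomness as needed.

\begin{definition}\label{def:input}
An \emph{input system} is a family of continuous adapted $C^{d+1}(E)$-valued processes $\{V_i^{r,Q}:j\le r<j+1\}$, for $i\le n$, $j\ge0$ and $Q\in\D_j$, with the following property. For each $(r,Q)$, after a possibly random relabeling, $V_1^{r,Q},\dots,V_n^{r,Q}$ are independent and the average of their laws is the law of $Y^r$. For such a system we put
\[
M_V^J(t,y):=-\sum_{j<J}\sum_{Q\in\D_j}\sum_m\frac{\psi_{Q,m}(t)}{\ell_j}\sum_{i\le n}\int_j^{j+1}f_r[V_i^{r,Q}](t,y)\,dB^i_{Q,m}(r).
\]
\end{definition}

Let $L(y):=\log((3+\mu_y)\log n)$. For $n\ge3$ this is at least $1$, and it decreases in $|y|$.

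\begin{proposition}\label{prop:coupling}
For every input system $V$ there is a copy $G_V$ of $G$ such that, for all $t,y,J$ and all $p\ge\max(4,L(y))$,
\[
\big\|M_V^J(t,y)-\sqrt n\,G_V(t,\Phi(y))\big\|_p\le Cp^{d+3}\Big(\sum_{j<J}\rho_j^d\Big)^{1/2}+C(p\mu_y\ell_J)^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a Hilbert space for each cube.} For $Q\in\D_j$ let $\mathcal H_Q$ be the Sobolev space on $Q^*\times\R$ with norm
\[
|g|^2=\sum_{|\beta|\le d+1}\int|D^\beta g|^2L(y)^{-2b_0}\,d\lambda_Q,\qquad d\lambda_Q:=2^{jd}\ell_j^{-1}\,dt\,dy .
\]
Each point $(t,y)$ of $Q^*\times\R$ lies in a box inside $Q^*\times\R$, with sides $\tau_j$ in $t$ and $\ell_j$ in $y$, on which $L\le L(y)$. By Sobolev's inequality on this box, evaluation at $(t,y)$ is represented by a vector $e_{t,y}\in\mathcal H_Q$ with
\begin{equation}\label{eq:eval}
|e_{t,y}|\le C\rho_j^{d/2}L(y)^{b_0}.
\end{equation}

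Fix $(r,Q)$ and put $\phi_i=f_r[V_i^{r,Q}]\in\mathcal H_Q$. We claim that
\begin{equation}\label{eq:maxphi}
\|\max_i|\phi_i|\|_p\le Cp^{b_0}\qquad(p\ge4).
\end{equation}
Let $\alpha_i$ and $\Theta_i$ be the quantities of Lemma~\ref{lem:moment} computed from $V_i^{r,Q}$. Put $R=C'p^{b_0}$ and $q(y)=p+L(y)$. The measure $e^{-\alpha_i^2/4}d\lambda_Q$ has mass at most $C$. By Jensen's inequality and the bound $v^p\le1+v^{q(y)}$ for $v\ge0$,
\[
\max_i|\phi_i|^p\le(CR)^p\bigg(1+\sum_i\int\Big(\frac{\Theta_i}{RL(y)^{b_0}}\Big)^{q(y)}d\lambda_Q\bigg).
\]
We have $q(y)\le2pL(y)$. If $C'$ is large, Lemma~\ref{lem:moment} therefore bounds the expectation of the sum by
\[
C\int_\R\mu_ye^{-L(y)}\,dy\le\frac C{\log n}\int_\R\min(1,\mu_y)\,dy\le C .
\]
This proves \eqref{eq:maxphi}.

Let $A=A_{r,Q}=\sum_i\phi_i\otimes\phi_i$. Its mean $\Sigma=\Sigma_{r,Q}$ equals $n\E f_r[Y^r]^{\otimes2}$, and $|\Sigma^{1/2}e_{t,y}|^2\le C\mu_y$ by \eqref{eq:f2}. Since relabeling does not change $A$, Lemma~\ref{lem:sqrt} applies. With \eqref{eq:eval} and \eqref{eq:maxphi} it gives
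\begin{equation}\label{eq:onescale}
\|(A^{1/2}-\Sigma^{1/2})e_{t,y}\|_p\le Cp^{b_0+1/2}L(y)^{b_0+1}\rho_j^{d/2}.
\end{equation}

\emph{Step 2: the coupling.} The map $F:\R^n\to\mathcal H_Q$, $Fv=\sum_iv_i\phi_i$, has the polar decomposition $F=A^{1/2}U$. Here $U=\lim_{\varepsilon\downarrow0}(A+\varepsilon)^{-1/2}F$ is progressively measurable, and $UU^*$ is the projection onto the range of $A$. Take new independent cylindrical Brownian motions $W'_{Q,m}$ on $\mathcal H_Q$. For $j\le r\le j+1$ set
\[
dW_{Q,m}=U\,d\mathbf B_{Q,m}+(I-UU^*)\,dW'_{Q,m},\qquad \mathbf B_{Q,m}=(B^i_{Q,m})_{i\le n}.
\]
By L\'evy's characterization, the $W_{Q,m}$ are independent cylindrical Brownian motions. Also $A^{1/2}dW_{Q,m}=F\,d\mathbf B_{Q,m}$. Define
\[
\sqrt n\,G_V(t,\Phi(y)):=-\sum_{j\ge0}\sum_{Q\in\D_j}\sum_m\frac{\psi_{Q,m}(t)}{\ell_j}\int_j^{j+1}\big\langle\Sigma_{r,Q}^{1/2}e_{t,y},\,dW_{Q,m}(r)\big\rangle,
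\]
where only cubes with $t\in Q^*$ are counted. The integrands are deterministic, so $G_V$ is Gaussian. By It\^o's isometry and \eqref{eq:ito}, its covariance is that of the indicators $\1_{Y_t\le y}$. So it has a modification that is a copy of $G$.

By \eqref{eq:f2}, the terms with $j\ge J$ have total variance at most $C\mu_y\ell_J$. The difference between $M_V^J$ and the other terms is a continuous martingale with bracket at most
\[
C\sum_{j<J}\ \sum_{Q\in\D_j:\,t\in Q^*}\int_j^{j+1}\big|(A_{r,Q}^{1/2}-\Sigma_{r,Q}^{1/2})e_{t,y}\big|^2dr .
\]
Now apply \eqref{eq:mart}, Minkowski's inequality and \eqref{eq:onescale}, and note that $2b_0+2=d+3$.
\end{proof}

\subsection{The empirical process}\label{ss:emp}

Fix $k$, $N$ and $z$ as in Theorem~\ref{thm:upper}. Call an event \emph{likely} if its complement has probability at most $Ce^{-z}$. By Lemma~\ref{lem:osc}(ii), the suprema in the theorem may be restricted to $e^{Cz}$ pairs $(t,x)$ with $\bar x\le2k/n$. We may always replace $z$ by a constant multiple of $z$. So it is enough to show, for one such pair, that the error is likely to be $O(N^\kappa z^b)$.

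Fix the pair, and put $y=\Phi^{-1}(x)$ and $\mu=\mu_y$. By \eqref{eq:mills}, $\mu\le CN$ and $L(y)\le Cz$. Let $J\ge0$ be the least integer with $2^{J(H+d(H-1)_+)}\ge\mu$. By \eqref{eq:kappa} and \eqref{eq:rho},
\begin{equation}\label{eq:J}
J\le Cz,\qquad \mu\ell_J\le CN^{2\kappa},\qquad \sum_{j<J}\rho_j^d\le Cz^{1+d/2}N^{2\kappa},\qquad \mu\ell_j\ge1\ \ (j<J).
\end{equation}
Take $p=Cz$ in Proposition~\ref{prop:coupling} and use Markov's inequality. Since $d+3+\frac12+\frac d4\le b$, for every input system it is likely that
\begin{equation}\label{eq:MG}
|M_V^J(t,y)-\sqrt n\,G_V(t,x)|\le CN^\kappa z^b .
\end{equation}

\begin{proof}[Proof of \eqref{eq:maine}]
Use the input system $V_i^{r,Q}=Y_i^r$, and write $M^J$ and $G_n$ for $M^J_V$ and $G_V$. Put
\[
S(a):=\#\{i:Y_i(t)\le a\}-n\Phi(a)=\sqrt n\,\nu_n(t,\Phi(a)).
\]
By \eqref{eq:ito}, $S(a)-M^J(t,a)$ is a sum of $n$ independent copies of $\1_{Y_t\le a}-\Phi(\alpha_J(t,a))$. Its variance is at most $C\mu_a\ell_J$ by \eqref{eq:f2}. So for each $a$ with $\mu_a\le C\mu$ it is likely that
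\begin{equation}\label{eq:SM}
|S(a)-M^J(t,a)|\le CN^\kappa z .
\end{equation}
Take $a=y$ and combine this with \eqref{eq:MG}.
\end{proof}

\subsection{The quantile process}

Up to $O(1)$, $\sqrt n\,u_n(t,x)$ is the value of $S$ at the sample quantile. So we need an input system whose martingale at the \emph{population} quantile follows $M^J$ at the \emph{sample} quantile.

For $Q\in\D_j$ put $\xi^Q:=Y^j_{t_Q}/\|Y^j_{t_Q}\|_2$ and $c_Q(s):=\E\xi^QY_s$. By \eqref{eq:hj} there is $j_0$ such that, for $j\ge j_0$, these are well defined and satisfy
\begin{equation}\label{eq:cQ}
\|Y_s-\xi^Q\|_2\le Ch_j,\qquad \tfrac12\le c_Q(s)<1,\qquad 1-c_Q(s)\le Ch_j^2\qquad(s\in Q^*).
\end{equation}
Let $\eta_1,\dots,\eta_n$ be independent and known at stage $0$, with $\Phi(\eta_l)$ uniform on $(\frac{l-1}n,\frac ln)$. Let $\xi^Q_i$ be computed from the $i$th path, and put $\eta_i^Q:=\eta_l$ if $\xi_i^Q$ has rank $l$ among $\xi^Q_1,\dots,\xi^Q_n$. Define
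\begin{equation}\label{eq:ranked}
V_i^{r,Q}:=Y_i^r+(\eta_i^Q-\xi_i^Q)\,c_Q\quad(j\ge j_0),\qquad V_i^{r,Q}:=Y_i^r\quad(j<j_0).
\end{equation}
The residual process $\{Y^r-\xi^Qc_Q:r\ge j\}$ is independent of $\xi^Q$. Therefore, when listed by rank, the pairs $(\eta_i^Q,\{V_i^{r,Q}\}_r)$ are independent, and the average of their laws is the law of $(\xi^Q,\{Y^r\}_r)$. In particular \eqref{eq:ranked} is an input system. We write $\tilde M^J$ and $\tilde G_n$ for its martingale and its Gaussian process.

We need two lemmas. The first converts an error in rank into an error in position.

\begin{lemma}\label{lem:inv}
Given $C_0$, there is $C_1\ge1$ such that the following holds for $z\ge1$. If $n_{a'}\ge C_1z^2$ and $\Delta:=n\Phi(a')-n\Phi(a)$ satisfies $|\Delta|\le C_0z(1+\sqrt{n_a})$, then
\[
|a'-a|\le\frac1{\br{a'}},\qquad |a'-a|^2\le\frac{Cz^2}{\br a\mu_a},\qquad a'-a=\frac{\Delta+O(z^2)}{\mu_a}.
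\]
The constants depend only on $C_0$.
\end{lemma}

\begin{proof}
Since $n_a\le n_{a'}+|\Delta|$, the hypothesis gives $|\Delta|\le Cz\sqrt{n_{a'}}$. Moving from $a'$ by $1/\br{a'}$ in either direction changes $n\Phi$ by at least $cn_{a'}$, which exceeds $|\Delta|$ if $C_1$ is large. This is the first assertion. The second follows from the mean value theorem, and the third from Taylor's formula and $|\varphi'(v)|\le\br v\varphi(v)$.
\end{proof}

Keep $t,x,y,\mu,J$ as in Section~\ref{ss:emp}. Put $\omega_j(a,\xi):=1/\mu_a$ for $j<j_0$, where the second argument plays no role, and
\[
\omega_j(a,\xi):=\frac{\min(\br a^{-1},\,h_j+|a-\xi|)}{\mu_a}+\frac{\min(\br\xi^{-1},\,h_j+|a-\xi|)}{\mu_\xi}\qquad(j\ge j_0).
\]
This will bound the squared mismatch between the displacement of the quantile and that of a path in \eqref{eq:ranked}. For $Q\in\D_j$ with $t\in Q^*$ define
\[
T_Q(a):=\sum_{i\le n}\min\big(1,\ell_j^{-2}\omega_j(a,\xi_i^Q)\big)\int_j^{j+1}\varphi\Big(\frac{a-Y_i^r(t)}{\sigma_r(t)}\Big)dr .
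\]
Let $\tilde T_Q$ be the same sum with $y,\eta_i^Q,V_i^{r,Q}$ in place of $a,\xi_i^Q,Y_i^r$.

\begin{lemma}\label{lem:T}
Each of $T_Q(a)$, $a\in\R$, and $\tilde T_Q$ is a sum of independent $[0,1]$-valued variables, and has mean at most $C\rho_j$.
\end{lemma}

\begin{proof}
By the remarks after \eqref{eq:ranked}, the terms of $\tilde T_Q$ are independent when listed by rank, and $\E\tilde T_Q=\E T_Q(y)$. So we only need to bound $\E T_Q(a)$. For $j<j_0$, \eqref{eq:bayes} gives $\E T_Q(a)\le C/\ell_j\le C$.

Let $j\ge j_0$ and $\varrho=c_Q(t)$, and let $g$ be the centered normal density with variance $1-\varrho^2\le Ch_j^2$. The joint density of $(Y_t,\xi^Q)$ is
\[
p(a,\xi)=\varphi(a)g(\xi-\varrho a)=\varphi(\xi)g(a-\varrho\xi).
\]
By \eqref{eq:cQ}, $|a-\xi|\le|\xi-\varrho a|+Ch_j^2|a|$. Also $\min(\br a^{-1},h_j^2|a|)\le h_j$. So the first minimum in $\omega_j$ is at most $Ch_j+|\xi-\varrho a|$. In the same way the second is at most $Ch_j+|a-\varrho\xi|$. By \eqref{eq:bayes},
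\[
\E T_Q(a)\le\frac{Cn}{\ell_j}\int\omega_j(a,\xi)p(a,\xi)\,d\xi
\le\frac C{\ell_j}\Big(1+\frac1\varrho\Big)\int(Ch_j+|v|)g(v)\,dv\le C\rho_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainq}]
Let $C_1$ be a large constant. If $n\bar x<C_1z^2$, then $\sqrt n\,u_n(t,x)$ and $\sqrt n\,\tilde G_n(t,x)$ are both likely to be $O(z^2)$. So assume $n_y=n\bar x\ge C_1z^2$.

\emph{Step 1: a likely event.} Let
\[
I:=[y-3/\br y,\,y+3/\br y],\qquad \Gamma:=I\cap(y+\mu^{-1}\mathbb Z).
\]
The grid $\Gamma$ has at most $CN$ points. We consider only the $O(z)$ cubes $Q\in\D_j$ with $j<J$ and $t\in Q^*$. For $j\ge j_0$ put $S^Q(a)=\#\{i:\xi_i^Q\le a\}-n\Phi(a)$. It is likely that all of the following hold for all these cubes.
\begin{enumerate}[(a)]
\item $|S(a)|$ and $|S^Q(a)|$ are at most $Cz(1+\sqrt{n_a})$ for all $a\in\R$.
\item Each subinterval of $I$ of length $1/\mu$ contains at most $Cz$ of the $Y_i(t)$.
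\item $|S(a)-S^Q(a')|^2\le Cz^2\mu(h_j+|a-a'|)$ for all $a,a'\in I$.
\item \eqref{eq:SM} holds for all $a\in\Gamma$.
\item $T_Q(a)+\tilde T_Q\le Cz\rho_j$ for all $a\in\Gamma$.
\end{enumerate}
For (a), apply the maximal form of Bernstein's inequality to the $O(\log n)=O(e^z)$ dyadic ranges of $1+n_a$. For (c), the variance at fixed $a,a'$ is at most $C\mu(h_j+|a-a'|)$, by \eqref{eq:cross} and \eqref{eq:cQ}. Use Bernstein's inequality on a grid of mesh $1/\mu$, the monotonicity of the counts, and $\mu h_j\ge1$. The other statements follow from Bernstein's inequality, Lemma~\ref{lem:T} and a union bound over $\Gamma$. We now work on this event.

Let $\hat y=\Phi^{-1}(X_{\lceil nx\rceil:n}(t))$. Then
\[
\sqrt n\,u_n(t,x)=n\Phi(y)-n\Phi(\hat y)=S(\hat y)+O(1).
\]
By (a) and Lemma~\ref{lem:inv}, $|\hat y-y|\le1/\br y$. Choose $a_*\in\Gamma$ between $y$ and $\hat y$ with $|a_*-\hat y|\le1/\mu$. By (b),
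\begin{equation}\label{eq:astar}
\sqrt n\,u_n(t,x)=S(a_*)+O(z),\qquad n\Phi(y)-n\Phi(a_*)=S(a_*)+O(z).
\end{equation}
Thus Lemma~\ref{lem:inv} applies to $(a,a')=(a_*,y)$.

\emph{Step 2: the displacements nearly agree.} For a given cube $Q$ put
\[
\delta_i:=(y-V_i^{r,Q}(t))-(a_*-Y_i^r(t)),
\]
which does not depend on $r$. We claim that, for all but $Cz^2$ indices $i$,
\begin{equation}\label{eq:delta}
\delta_i^2\le Cz^4\min\big(\omega_j(a_*,\xi_i^Q),\ \omega_j(y,\eta_i^Q)\big).
\end{equation}
For $j<j_0$ we have $\delta_i=y-a_*$, and the claim follows from Lemma~\ref{lem:inv}.

Let $j\ge j_0$ and write $\xi=\xi_i^Q$, $\eta=\eta_i^Q$. Then $\delta_i=(y-a_*)-c_Q(t)(\eta-\xi)$. Discard the $O(z^2)$ indices with $n_\eta<C_1z^2$. Since $n\Phi(\eta)-n\Phi(\xi)=S^Q(\xi)+O(1)$, Lemma~\ref{lem:inv} applies to $(a,a')=(\xi,\eta)$ for the remaining indices. Hence
\begin{equation}\label{eq:far}
\delta_i^2\le Cz^2\Big(\frac1{\br{a_*}\mu_{a_*}}+\frac1{\br\xi\mu_\xi}\Big)\asymp z^2\Big(\frac1{\br y\mu_y}+\frac1{\br\eta\mu_\eta}\Big).
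\end{equation}

Suppose first that $\xi\notin I$. Then $|a_*-\xi|>2/\br y$. Also $|y-\eta|>1/\br y$, since otherwise $|\xi-\eta|\le1/\br\eta\le2/\br y$ would put $\xi$ in $I$. In general $|a-a'|\ge c/\br a$ implies $|a-a'|\ge c'/\br{a'}$. So each minimum in $\omega_j(a_*,\xi)$ and $\omega_j(y,\eta)$ is comparable to its first entry, and \eqref{eq:far} gives \eqref{eq:delta}.

Suppose next that $\xi\in I$. Then $\br\cdot$ takes comparable values at $a_*,y,\xi,\eta$, and so does $\mu_\cdot$. Put $\delta'=(y-a_*)-(\eta-\xi)$. By Lemma~\ref{lem:inv},
\[
\delta'=\frac{S(a_*)-S^Q(\xi)}{\mu_{a_*}}+S^Q(\xi)\Big(\frac1{\mu_{a_*}}-\frac1{\mu_\xi}\Big)+O(z^2/\mu).
\]
By (a), and because $|a_*-\xi|\le4/\br y$, the middle term has absolute value at most
\[
Cz\Big(\frac\mu{\br y}\Big)^{1/2}\frac{\br y|a_*-\xi|}\mu\le Cz\Big(\frac{|a_*-\xi|}\mu\Big)^{1/2}.
\]
Using (c) and $1/\mu\le h_j$, we obtain
\[
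\delta'^2\le Cz^2\big(z^2h_j+|a_*-\xi|\big)/\mu .
\]
Now $|a_*-\xi|\le|y-\eta|+|\delta'|$. Solving the resulting quadratic inequality gives the same bound with $|y-\eta|$ in place of $|a_*-\xi|$. Finally, $\delta_i-\delta'=(1-c_Q(t))(\eta-\xi)$ has square at most $Cz^2h_j/\mu$. Therefore
\[
\delta_i^2\le Cz^4\big(h_j+\min(|a_*-\xi|,|y-\eta|)\big)/\mu .
\]
The smaller of this bound and \eqref{eq:far} gives \eqref{eq:delta}.

\emph{Step 3: comparing the martingales.} For a fixed $a$, the difference $M^J(t,a)-\tilde M^J(t,y)$ is the final value of a continuous martingale. Its bracket $\Lambda(a)$ satisfies
\[
\Lambda(a)\le C\sum_{j,Q}\int_j^{j+1}\sum_{i\le n}\bigg|\varphi\Big(\frac{a-Y_i^r(t)}{\sigma_r(t)}\Big)-\varphi\Big(\frac{y-V_i^{r,Q}(t)}{\sigma_r(t)}\Big)\bigg|^2dr .
\]
Since $\sqrt\varphi$ is bounded and Lipschitz,
\[
|\varphi(v)-\varphi(v')|^2\le C\min(1,|v-v'|^2)\,(\varphi(v)+\varphi(v')).
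\]
So on our event, \eqref{eq:delta}, (e) and \eqref{eq:J} give the pathwise bound
\[
\Lambda(a_*)\le C\sum_{j,Q}\big(z^2+z^4T_Q(a_*)+z^4\tilde T_Q\big)\le Cz^5\sum_{j<J}\rho_j\le Cz^{6+d/2}N^{2\kappa}=:v_0 .
\]
The point $a_*$ is not adapted, but it belongs to the fixed grid $\Gamma$. By \eqref{eq:mart}, outside an event of probability $2|\Gamma|e^{-2z}\le Ce^{-z}$, every $a\in\Gamma$ with $\Lambda(a)\le v_0$ satisfies
\[
|M^J(t,a)-\tilde M^J(t,y)|\le2\sqrt{v_0z}\le CN^\kappa z^b .
\]
In particular this holds for $a=a_*$. Together with \eqref{eq:astar}, (d) and \eqref{eq:MG}, it shows that consecutive terms of the list
\[
\sqrt n\,u_n(t,x),\quad S(a_*),\quad M^J(t,a_*),\quad \tilde M^J(t,y),\quad \sqrt n\,\tilde G_n(t,x)
\]
are likely to differ by $O(N^\kappa z^b)$. This completes the proof of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{The lower bound}

When $H>1$, a sample of $n$ paths has too few degrees of freedom to follow $G$ at fine scales. We first measure the size of $G$. Write $\|\cdot\|$ for the supremum norm on $E\times[1/4,3/4]$.

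\begin{lemma}\label{lem:ball}
Let $H>1$. For all small $\varepsilon>0$ and every bounded measurable function $g$,
\[
\P(\|G-g\|\le\varepsilon)\le\exp\big(-c\,\varepsilon^{-2(d+1)}\big).
\]
\end{lemma}

\begin{proof}
By (O2), the map $t\mapsto Y_t\in L_2$ is $C^1$. Its derivative is injective at some interior point. Otherwise, near an interior point of maximal rank, its kernel would contain a continuous unit vector field. By Peano's theorem this field has an integral curve, and $Y$ would be constant along it, contrary to \eqref{eq:holder}. Hence there is a cube $E_0\subset E$ on which $c|s-t|\le\|Y_s-Y_t\|_2\le1$.

Let $m=d+1$ and let $\delta>0$ be small. On $E_0\times[0,1/2]$ consider the $m$th difference
\[
\Xi(t,y):=\sum_{i=0}^m(-1)^i\binom miG(t,\Phi(y+i\delta)).
\]
It involves only levels in $[1/4,3/4]$. Its covariance is $\Cov(\chi(Y_s-y),\chi(Y_t-y'))$, where $\chi(v)=\sum_i(-1)^i\binom mi\1_{v\le i\delta}$. The function $\chi$ is bounded by $2^m$, vanishes outside $[0,m\delta]$, and has modulus $1$ on an interval of length $\delta$. Its Fourier transform satisfies $|\hat\chi(\lambda)|\le\delta^m|\lambda|^{m-1}$, and $|\E\chi(Y_t-y)|\le C\delta^m$. So the covariance operator $\mathcal T$ of $\Xi$ on $L_2(E_0\times[0,1/2])$ has $\tr\mathcal T\ge c\delta$.

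Fix $s\ne t$ in $E_0$ and put $F(y,y')=\E\chi(Y_s-y)\chi(Y_t-y')$. Then $|F|\le C\delta$ and $\int_{\R^2}|F|\le C\delta^2$, so $\int F^2\le C\delta^3$. Let $\varrho=\E Y_sY_t\ge1/2$. Since $1-\varrho\ge c|s-t|^2$, Plancherel's theorem also gives
\[
\int_{\R^2}F^2\le\delta^{4m}\int_{\R^2}|\lambda\lambda'|^{2m-2}e^{-(\lambda^2+2\varrho\lambda\lambda'+\lambda'^2)}\,d\lambda\,d\lambda'\le C\delta^{4m}|s-t|^{3-4m}.
\]
Integrate the smaller of these two bounds over $s$ and $t$. As $4m-3>d$, we get $\tr\mathcal T^2\le C\delta^{d+3}$.

For $v>0$ we have $\E\exp(-v\|\Xi\|_{L_2}^2)\le\exp(-v\tr\mathcal T+v^2\tr\mathcal T^2)$. Hence
\[
\P\big(\|\Xi\|_{L_2}^2\le\tfrac12\tr\mathcal T\big)\le\exp\Big(-\frac{(\tr\mathcal T)^2}{16\tr\mathcal T^2}\Big)\le\exp(-c\delta^{-(d+1)}).
\]
By Anderson's inequality, the same bound holds for every translate of this ball. The event $\|G-g\|\le\varepsilon$ confines $\Xi$ to a fixed $L_2$ ball of radius $2^m\varepsilon$. Take $\delta=C\varepsilon^2$ with $C$ large.
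\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=n^{2\kappa-1}(\log n)^{-C_2}$, with $C_2$ to be chosen, and put $\varepsilon=(\delta\log n)^{1/2}$. Since $\kappa>0$, the product $n\delta$ grows like a power of $n$.

By (O2) and the inequalities of Sobolev and Borell, with probability at least $1-n^{-2}$,
\[
\sup_t|\partial^\beta Y^Q_t|\le C2^{j|\beta|}\ell_j\sqrt{j+\log n}\qquad\text{for all }j,\ Q\in\D_j,\ |\beta|\le\lceil H\rceil .
\]
On this event, the generations $j\ge C\log n$ add up to at most $1/n$ in supremum norm. The sum of the others has H\"older norm of order $H$ at most $C(\log n)^{3/2}$. The unit ball of this H\"older space has $\delta$-entropy $O(\delta^{-d/H})$ in the supremum norm \cite[Theorem 2.7.1]{VW}. So $C(E)$ has a Borel partition into $M$ cells, with
\[
\log M\le C\delta^{-d/H}(\log n)^{3d/(2H)},
\]
such that one cell has probability at most $n^{-2}$ and all others have diameter at most $\delta$.

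Fix a coupling of the sample with $G_n$. For each sequence $\pi$ of $n$ cells of positive probability, draw a new sample, independent of everything else, from the law of $(Y_1,\dots,Y_n)$ conditioned to lie in these cells. Let $Z_n^\pi$ be its process. Let $(Y'_i)$ be the new sample that belongs to the cells actually occupied by $(Y_i)$, and mark its processes with a prime.

The pairs $(Y_i,Y_i')$ are iid, and $Y'_i$ has the law of $Y$. The indicators $\1_{Y_i(t)\le y}$ and $\1_{Y_i'(t)\le y}$ differ with probability at most $C\delta$. By Bernstein's inequality and Lemma~\ref{lem:osc}(ii) with $k=n$, with probability tending to one,
\[
\sup_{t,x}\sqrt n\,|\nu_n-\nu_n'|\le\Delta:=\lceil C\sqrt n\,\varepsilon\rceil .
\]
On this event, $X'_{l:n}(t)$ lies between $X_{l-\Delta:n}(t)$ and $X_{l+\Delta:n}(t)$ whenever $\Delta<l\le n-\Delta$. For fixed $l$ and $t$, the gap between these two has the law of $U_{2\Delta:n}$, and $\Delta\ge\log n$. By Bernstein's inequality and Lemma~\ref{lem:osc}(ii) again, $\|u_n-u_n'\|\le C\varepsilon$ with probability tending to one.

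So in both cases $\P(\|Z_n-Z'_n\|\le C\varepsilon)\to1$. Each $Z_n^\pi$ is independent of $G_n$. Therefore, by Lemma~\ref{lem:ball},
\begin{align*}
\P(\|Z_n-G_n\|\le\varepsilon)&\le o(1)+\sum_\pi\P(\|Z_n^\pi-G_n\|\le C\varepsilon)\\
&\le o(1)+\exp\big(n\log M-c(\delta\log n)^{-(d+1)}\big).
\end{align*}
By \eqref{eq:kappa}, $(1-2\kappa)(d+1-d/H)=1$. So the last term tends to $0$ if $C_2$ is large. Since $\sqrt n\,\varepsilon=n^\kappa(\log n)^{(1-C_2)/2}$, the theorem follows.
\end{proof}

\section{Examples}\label{s:ex}

For a centered Gaussian process $Z$ with positive variance, the copula process is $X_t=\Phi(Y_t)$ with $Y_t=Z_t/\|Z_t\|_2$.

\begin{proposition}\label{prop:ex}
In each of the following cases, $Y$ has order $H$.
\begin{enumerate}[\upshape(i)]
\item $Z$ is fractional Brownian motion on $\R^d$ with index $0<H<1$, and $0\notin E$.
\item $Z_t=\int_0^tB_s\,ds$, where $B$ is fractional Brownian motion on $\R$ with index $H-1\in(0,1)$, and $0\notin E$.
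\item $Z$ is a Mat\'ern field on $\R^d$, with spectral density $(1+|\lambda|^2)^{-H-d/2}$, $H>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W$ be a white noise on $\R^d\times(0,\infty)$. Suppose that on $E$
\begin{equation}\label{eq:rep}
Z_t=Z^0_t+\int_0^{r_0}\!\!\int_{\R^d}r^{H-(d+1)/2}\,\psi_r\Big(\frac{t-v}r\Big)W(dv,dr),
\end{equation}
where $Z^0$ is a smooth Gaussian process independent of the integral. Suppose also that the $\psi_r$ are supported in the unit ball, that each of their derivatives is bounded uniformly in $r\le r_0$, and that $\inf_{r\le r_0}\int\psi_r^2>0$. To $Q\in\D_j$ assign the part of the integral where $r_02^{-j-1}<r\le r_02^{-j}$ and the point of $E$ nearest to $v$ lies in $Q$, breaking ties in any fixed way. Add $Z^0$ to generation $0$. Then (O1)--(O3) follow by scaling. They are preserved on dividing by the smooth positive function $\|Z_t\|_2$. So it is enough to establish \eqref{eq:rep}.

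(i) Let $\psi\ne0$ be smooth and supported in the unit ball, and radial if $d\ge2$. The process
\[
\int_0^\infty\!\!\int_{\R^d}r^{H-(d+1)/2}\Big[\psi\Big(\frac{t-v}r\Big)-\psi\Big(\frac{-v}r\Big)\Big]W(dv,dr)
\]
vanishes at $0$, and by scaling its increments have variance $c|s-t|^{2H}$. So it is a multiple of $Z$. Take $r_0<\frac12\operatorname{dist}(0,E)$ and $t\in E$. On $\{r\le r_0,|v|>r_0\}$ the second term in the brackets vanishes, and on $\{r\le r_0,|v|\le r_0\}$ the first does. The former region gives the integral in \eqref{eq:rep}. The latter gives a constant, and $\{r>r_0\}$ gives a smooth process.

(ii) Represent $B$ as in (i), with $\psi=\Psi'$ for a smooth $\Psi$ supported in $[-1,1]$. Integration in $t$ gives the kernel
\[
r^{H-1}\Big[\Psi\Big(\frac{t-v}r\Big)-\Psi\Big(\frac{-v}r\Big)-\frac tr\,\Psi'\Big(\frac{-v}r\Big)\Big].
\]
The same three regions now give the integral in \eqref{eq:rep}, an affine function and a smooth process.

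(iii) We use a finite range decomposition of the type in \cite{Bau}. Let $\Psi\ge0$ be a nonzero smooth radial function supported in the unit ball of $\R^{d+1}$, with Fourier transform $\omega(|\cdot|)$. Put $\psi_r(v)=\int\Psi(v,s)\cos(rs)\,ds$. The integral in \eqref{eq:rep}, taken over all $r>0$, is stationary with spectral density proportional to
\[
\int_0^\infty r^{2H+d-1}\,\omega\big(r\sqrt{1+|\lambda|^2}\big)^2dr=c(1+|\lambda|^2)^{-H-d/2}.
\]
The part $r>1$ is smooth because $\omega$ decreases rapidly. For $r\le1$ the $\psi_r$ have the required properties.
\end{proof}

Thus all results of Section~\ref{s:main} apply to these processes. For integrated Brownian motion we have $d=1$, $H=3/2$ and $\kappa=1/8$, which is the rate $n^{-3/8}$ stated in the introduction. We end with the setting of \cite{Sw} and \cite{KM2}, away from time zero.

\begin{corollary}
Let $B_{1:n}(t)\le\dots\le B_{n:n}(t)$ be the ordered values of $n\ge3$ independent standard fractional Brownian motions with index $0<H<1$. Let $0<t_0<t_1$ and $0<x_0<1/2$. There is a coupling with a copy $\tilde G_n$ of $G$ such that, with probability at least $1-n^{-2}$,
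\[
\sup_{t_0\le t\le t_1,\ \bar x\ge x_0}\bigg|\sqrt n\big(B_{\lceil nx\rceil:n}(t)-t^H\Phi^{-1}(x)\big)+\frac{t^H\tilde G_n(t,x)}{\varphi(\Phi^{-1}(x))}\bigg|\le\frac{C(\log n)^5}{\sqrt n},
\]
where $C$ depends only on $H,t_0,t_1,x_0$.
\end{corollary}

\begin{proof}
By increasing $C$ we may assume that $n$ is large. We have
\[
B_{\lceil nx\rceil:n}(t)=t^H\Phi^{-1}\big(x-n^{-1/2}u_n(t,x)\big).
\]
Apply \eqref{eq:mainq} and Lemma~\ref{lem:osc}(iii) with $k=n$ and $z=3\log n$, and expand $\Phi^{-1}$ about $x$. The second order term is $O(n^{-1/2}\log n)$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
Note that $z\ge1$ and $3k\log n\le e^z$. Divide $E$ into equal cubes of side about $e^{-C'z}$, and let $t^\circ$ be the center of the cube containing $t$. If $C'$ is large, then \eqref{eq:holder} and the inequalities of Dudley and Borell give
\[
\P\big(\sup_t|Y_t-Y_{t^\circ}|>e^{-2z}\big)\le\exp(-e^{2z})\le e^{-z}/n .
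\]
This proves (i). There are at most $e^{Cz}$ pairs $(t^\circ,x^\circ)$ with $\bar x\le k/n$. By Bernstein's inequality and the normal tail bound, the estimate in (iii) holds at all of these pairs outside an event of probability $Ce^{-z}$. So it remains to prove (ii).

We first observe that
\begin{equation}\label{eq:shift}
n_a\le Ckz\ \text{ and }\ |a'-a|\le e^{-2z}\quad\text{imply}\quad n|\Phi(a')-\Phi(a)|\le C .
\end{equation}
Indeed, let $v$ lie between $a$ and $a'$. If $|v|\ge2\sqrt{\log n}$, then $\mu_v\le1$. Otherwise $|v-a|\le C/\br v$, so $\mu_v\le C\mu_a\le Ce^{2z}$ by \eqref{eq:mills}.

Consider $u_n$. By (i), each order statistic of the $Y_i$ moves by at most $e^{-2z}$ between the times $t^\circ$ and $t$. By the estimate at the grid pairs, the one of rank $\lceil nx\rceil$ at time $t^\circ$ lies at a point $a$ with $n_a\le Ckz$. Now \eqref{eq:shift} gives (ii).

Consider $\nu_n$. By (i) and \eqref{eq:shift} with $a=\Phi^{-1}(x)$, the indicators $\1_{X_i(t)\le x}$ and $\1_{X_i(t^\circ)\le x^\circ}$ can differ only if $|X_i(t^\circ)-x^\circ|\le C/n$. The number of such $i$ is binomial with bounded mean. So it is at most $Cz$ at all grid pairs, outside an event of probability $e^{-z}$.

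Consider $G$. By \eqref{eq:Gmetric} and \eqref{eq:mills}, the squared $L_2$ distance of $\sqrt n\,G$ on the relevant range is at most $n|x-x'|+Ce^z|s-t|^\theta$. Its entropy integral over each grid cell is therefore bounded. Borell's inequality and a union bound over the cells give (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bau} R. Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. \emph{Probab. Theory Related Fields} 157 (2013), 817--845.
\bibitem{Beck} J. Beck. Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985), 289--306.
\bibitem{BM} P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51 (2006), 155--172.
\bibitem{CK} E. Carlen and P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19 (1991), 354--368.
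\bibitem{CCHM} M. Cs\"org\H{o}, S. Cs\"org\H{o}, L. Horv\'ath and D. M. Mason. Weighted empirical and quantile processes. \emph{Ann. Probab.} 14 (1986), 31--85.
\bibitem{CR} M. Cs\"org\H{o} and P. R\'ev\'esz. Strong approximations of the quantile process. \emph{Ann. Statist.} 6 (1978), 882--894.
\bibitem{DFMS} S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. \emph{J. Theoret. Probab.} 16 (2003), 249--265.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020), 2494--2524.
\bibitem{KM1} P. Kevei and D. M. Mason. Couplings and strong approximations to time dependent empirical processes based on i.i.d. fractional Brownian motions. arXiv:1308.4939.
\bibitem{KM2} P. Kevei and D. M. Mason. Bahadur--Kiefer representations for time dependent quantile processes. arXiv:1606.06045.
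\bibitem{Ki} J. Kiefer. Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}, 299--319. Cambridge Univ. Press, 1970.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.
\bibitem{KKZ} J. Kuelbs, T. Kurtz and J. Zinn. A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} 41 (2013), 785--816.
\bibitem{KZ} J. Kuelbs and J. Zinn. Empirical quantile CLTs for time-dependent data. In \emph{High Dimensional Probability VI}, 167--194. Birkh\"auser, 2013.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MvZ} D. M. Mason and W. R. van Zwet. A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} 15 (1987), 871--884.
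\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{SW} G. R. Shorack and J. A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem{Sw} J. Swanson. Weak convergence of the scaled median of independent Brownian motions. \emph{Probab. Theory Related Fields} 138 (2007), 269--304.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Yang} Y. Yang. A CLT for weighted time-dependent uniform empirical processes. arXiv:1412.8162.
\end{thebibliography}
\end{document}
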